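# Fully decentralized learning under several fairness constraints: a sharp guarantee without a bracket

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Classifiers that take decisions about people are often trained on data held by several institutions. In **decentralized learning**, these institutions train a common model by talking only to their neighbors in a graph. **Group fairness** asks that this model accept different groups at the same rate. Acceptance rates are discontinuous in the model, so training usually penalizes a convex surrogate, which by itself guarantees nothing about the rates.

SearchFair [2] closes this gap by a dichotomy on the weight λ of the surrogate. Labiad [1] decentralized it as D-SearchFair. The main theorem of [1] states that, after sufficiently many iterations, each client's model has expected violation at most $\varepsilon+2m\nu$. Here $1/\nu$ is the size of the smallest group, and $m$ bounds the number of data points on a decision boundary.

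**Motivation** This theorem covers a single constraint, which excludes Equalized Odds and non-binary attributes. Finding a zero with several multipliers is left open in [1, §7.3]. The theorem also assumes a *bracket*, meaning two values of λ with opposite violations, and it does not bound the number of dichotomy steps.

**Contributions** We show that the SearchFair objective acquires an antipodal symmetry when the weight of the loss reaches zero. This symmetry replaces the bracket for any number $r$ of constraints. Our algorithm has explicit iteration counts and gives all clients the same output. The output lies within any prescribed distance δ of a SearchFair minimizer, a requirement without which a constant classifier would always do.

- We obtain an **exactly fair** mixture of at most $r+1$ linear models, with no assumption on boundary points.
- For data in general position we obtain **one linear model with violation at most $\frac r{r+1}\nu$**. This constant is optimal for every $r$. For $r=m=1$, the bound $\varepsilon+2\nu$ becomes $\nu/2$.
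- The mixture takes polylogarithmically many rounds in $1/\delta$. It requires $O(\log\frac1\delta)$ trained models for $r=1$, and $O(\delta^{1-r})$ for fixed $r\ge2$. In the latter case every protocol needs $\tilde\Omega(\delta^{1-r})$ bits, so the exponent is optimal.

## 2 RELATED WORK

The closest results are those of [1] and [2]. Both treat one constraint and assume a bracket, which fails to exist for some surrogates [3]. The methods of [4] and [5] handle several constraints with mixtures, and [5] reduces the support to $r+1$ models. They bound the loss and give approximate fairness, assuming respectively a cost-sensitive classification oracle and feasibility of the surrogate constraints. Their components need not be close to one another.

The authors of [6] characterize Bayes-optimal fair classifiers, and [7], [8], [9] give federated methods with a server. Their accuracy guarantees, which we do not provide, rest on score estimation or cost-sensitive learning. In [10], the Borsuk–Ulam theorem shows that fair linear classifiers exist for continuous distributions, without relating them to a training objective.

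We borrow several tools. Bisection guided by the topological degree appears in [11], and its grid complexity is studied in [12]. Our rounding is a largest-gap argument of the kind used for linear discrepancy, where the constant $r/(r+1)$ also occurs [13]. Our lower bound follows the idea of embedding paths in a vector field [14] and starts from the hard problem of [15]. Two-party fixed points of a mean of two maps were studied, in growing dimension, in [16].

## 3 BACKGROUND

There are $K$ clients holding $n$ data points in total. We write $x_j\in\mathbb R^d$ for the feature vector of point $j$, after any fixed transformation. The model θ accepts $j$ when $\theta^Tx_j\ge0$. Unmarked norms are Euclidean.

### 3.1 Fairness Metrics

A criterion consists of disjoint nonempty groups of points, arranged in blocks. Group $g$ has size $N_g$ and acceptance rate $P_g(\theta)$. We set
$$\nu=\max_g\frac1{N_g},\qquad \operatorname{gap}(\theta)=\max_{g,g'\text{ in one block}}|P_g(\theta)-P_{g'}(\theta)|.$$
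For a mixture of models, the rates are averaged before the gap is taken.

Choose a reference group in each block. Let $g_1,\dots,g_r$ be the other groups and $g'_1,\dots,g'_r$ their references. The fairness vector, with coordinates $P_{g_k}-P_{g'_k}$, is
$$\hat f(\theta)=\sum_jw_j\,\mathbb I_{\theta^Tx_j\ge0},\qquad w_{jk}=\frac{\mathbb I_{j\in g_k}}{N_{g_k}}-\frac{\mathbb I_{j\in g_k'}}{N_{g_k'}}.$$

**Example:** If the sensitive attribute takes $a$ values, Demographic Parity and Equality of Opportunity have one block and $r=a-1$. Equalized Odds has one block per label and $r=2(a-1)$.

### 3.2 D-SearchFair

For $r=1$, let $\theta^*(\lambda,\beta)$ minimize $l+\lambda\tilde f+\beta\Omega$. Here $l=\frac1K\sum_il_i$ is the loss, $\tilde f$ the surrogate and Ω the regularizer.

**Theorem 3.1 ([1, Theorem 5.5])** *Assume the regularity, convexity and mixing conditions of [1]. Suppose that $\hat f(\theta^*(\lambda_-,\beta))\le0\le\hat f(\theta^*(\lambda_+,\beta))$, and that each minimizer between $\lambda_-$ and $\lambda_+$ has at most $m$ points on its decision boundary. For every $\varepsilon>0$, there exist iteration counts after which $\mathbb E|\hat f(\theta_i)|\le\varepsilon+2m\nu$ for every client $i$.*

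### 3.3 Topological degree

Let $C\subset\mathbb R^r$ be a box and let $F:C\to\mathbb R^r$ be continuous, with no zero on $\partial C$. We use four properties of the integer $\deg(F,C)$ [17, Chapter 1].

1. It depends only on $F|_{\partial C}$.
2. If it is nonzero, $F$ has a zero in $C$.
3. It is additive when $C$ is split along a cut containing no zero.
4. It is odd if $C=-C$ and $F$ is odd on $\partial C$ (Borsuk's theorem).

For piecewise affine $F$, it is computed by counting, with signs, the boundary simplices whose images meet a generic ray.

### 3.4 Gossip mean estimation

A gossip round multiplies the vector of the clients' values by a symmetric doubly stochastic matrix $W$ [18]. Let $\rho=\|W-\mathbf 1\mathbf 1^T/K\|$, and suppose $\rho<1$.

**Lemma 3.2 (Exact gossip)** *If each client holds an integer in $[-U,U]$, all clients recover the exact sum after $t_{gossip}=\lceil\log(3K^{3/2}U)/(1-\rho)\rceil$ rounds.*

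**Proof:** After $t=t_{gossip}$ rounds, $K$ times a local value is within $K^{3/2}\rho^tU\le1/3$ of the sum. Rounding gives the sum. ∎

## 4 ANTIPODAL D-SEARCHFAIR

### 4.1 Setup

Let φ be a margin loss and $Q=[-1,1]^r$. For $u\in Q$, define
$$\tilde f_u(\theta)=\sum_j\Big[(u^Tw_j)_+\,\phi(-\theta^Tx_j)+(u^Tw_j)_-\,\phi(\theta^Tx_j)\Big],$$
$$G_u=(1-\|u\|_\infty)\,l+\tilde f_u+\beta\Omega,\qquad\theta^*(u)=\arg\min G_u,$$
where $t_\pm=\max(\pm t,0)$.

For $r=1$, $\tilde f_1$ is the surrogate of [1, §4.1] up to a constant, and $\tilde f_{-1}$ exchanges the two groups. For $\|u\|_\infty<1$, minimizing $G_u$ is the SearchFair problem with multipliers $u/(1-\|u\|_\infty)$ and regularization weight $\beta/(1-\|u\|_\infty)$.

Client $i$ forms $G_{u,i}$ from $l_i$, $\beta\Omega$, and $K$ times its own terms of $\tilde f_u$, so that $G_u=\frac1K\sum_iG_{u,i}$.

### 4.2 Assumptions

**Assumption 1 (Convexity and smoothness)** *The functions $l_i$, φ and Ω are convex with Lipschitz gradients. The function Ω is even and strongly convex, and $\beta>0$.*

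**Assumption 2 (Features)** *We have $0<\|x_j\|\le b$ for all $j$.*

**Assumption 3 (Mixing)** *We have $\rho<1$.*

All $G_u$ are then μ-strongly convex and $L$-smooth for common constants μ and $L$. We write $\kappa=L/\mu$ and $\hat x_j=x_j/\|x_j\|$.

**Lemma 4.1 (Antipodal family)** *There are constants $R,\Lambda$ such that $\|\theta^*(u)\|\le R$ and $\|\theta^*(u)-\theta^*(u')\|\le\Lambda\|u-u'\|_\infty$ on $Q$. Moreover, $\theta^*(-u)=-\theta^*(u)$ on $\partial Q$.*

Let Γ bound every $\|\nabla G_{u,i}\|$ on the ball of radius $2R$. The clients know these constants, $K$, $n$ and the group sizes. They also share a random seed.

### 4.3 Example loss functions

Take for φ the logistic or the smooth hinge loss, with $l=\frac1n\sum_j\phi(y_j\theta^Tx_j)$ and $\Omega=\|\theta\|^2$. Both φ and $\phi'$ are 1-Lipschitz, so the proof of Lemma 4.1 allows
$$\mu=2\beta,\quad L=(2r+1)b^2+2\beta,\quad R=\Lambda=\frac{(2r+1)b}{2\beta},\quad\Gamma=(K+2)(2r+1)b.$$
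These constants do not depend on how the data are divided among the clients.

### 4.4 Algorithm

Fix $0<\delta\le\min(R,\Lambda)$ and an integer $J\ge\log_2(8\Lambda/\delta)$. Set
$$\eta=4\Lambda2^{-J}\le\frac\delta2,\quad\tau=\frac{\delta}{4(r+1)\sqrt d},\quad q=\frac{\mu\eta}{8\sqrt d},\quad T=\Big\lceil\kappa\log\frac{16R}\eta\Big\rceil,\quad U=n+\frac\Gamma q.$$
Divide $Q$ into $2^J$ cells per side. We use the Kuhn triangulation, whose simplices correspond to the orderings of the coordinates within a cell. It is invariant under $u\mapsto-u$.

From the seed, draw independent $\xi_0,\dots,\xi_r\sim\mathcal N(0,\tau^2I_d)$, repeating until $\sum_k\|\xi_k\|\le\delta/2$. By Markov's inequality, each attempt succeeds with probability at least $1/2$. Put
$$\xi(u)=(1-\|u\|_\infty)\xi_0+\sum_{k=1}^ru_k\xi_k.$$
This map is bounded by $\delta/2$, is $(\delta/2)$-Lipschitz for $\|\cdot\|_\infty$, and is odd on $\partial Q$.

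The clients **evaluate** a grid vertex $v$ in two stages.

- **Training.** They run $T$ gradient steps on $G_v$ from $0$, with step size $1/L$. Local gradients are rounded to $q\mathbb Z^d$ and averaged by Lemma 3.2. Call the result $\bar\theta_v$. On $\partial Q$, only one vertex of each pair $\pm v$ is trained, and $\bar\theta_{-v}=-\bar\theta_v$.
- **Counting.** They set $\theta_v=\bar\theta_v+\xi(v)$ and sum the local acceptance counts by Lemma 3.2. This gives $F(v)=\hat f(\theta_v)$ exactly.

We extend $F$ affinely on each simplex.

> **Algorithm 1** Antipodal D-SearchFair (run by every client, with a common rule for ties)
>
> 1. Set $C=Q$. Evaluate in parallel the vertices of $\partial Q$.
> 2. If $F$ has a zero on $\partial C$, or if $C$ is a single cell, go to step 5.
> 3. Halve a longest side of $C$. Evaluate in parallel the new vertices of the cut. If $F$ has a zero on the cut, go to step 5.
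> 4. Replace $C$ by a half of nonzero degree and return to step 2.
> 5. Write a zero of $F$ as a convex combination $\sum_k\pi_kv_k$ of the evaluated vertices of one simplex, with $\pi_0$ largest. Return the models $\theta_k=\theta_{v_k}$ and the weights $\pi_k$.

Every decision depends on exact sums and the common seed. The clients therefore follow the same branch and stop together, which removes the disagreement on λ described in [1, §7.2].

## 5 THEORETICAL ANALYSIS

We first treat exact minimizers and true distributions. We then analyze Algorithm 1 and show that its guarantee and its cost are sharp.

### 5.1 Theoretical algorithm analysis

**Theorem 5.1 (Fairness root without a bracket)** *Under Assumptions 1 and 2, let $f$ be the fairness vector of group distributions that give zero mass to every hyperplane. Then $f(\theta^*(u))=0$ for some $u\in Q$.*

**Proof:** If some $\theta^*(u)$ is $0$, it accepts everyone and is a root. Otherwise $f\circ\theta^*$ is continuous, by dominated convergence. Negating a nonzero model replaces each rate $P$ by $1-P$, so Lemma 4.1 makes $f\circ\theta^*$ odd on $\partial Q$. It either vanishes on $\partial Q$ or has odd degree. ∎

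### 5.2 Practical implementation analysis

Let $m_r$ be the largest number of data points in a linear subspace of dimension at most $r$. The data are in *general position* if any $r+1$ of the $x_j$ are linearly independent. For $r=1$ and a model with an intercept, this only says that the feature vectors are distinct.

Let $\sigma\in(0,1]$ be a known lower bound on the least singular value of every matrix whose rows are at most $r+1$ linearly independent vectors $\hat x_j$. Such a bound exists for every dataset. For integer features of $B$ bits, a nonzero Gram determinant is at least $1$, so we may take $\log(1/\sigma)=O(r(B+\log d))$. For $p\in(0,1)$, define
$$\eta'=\frac{2\sqrt r\,\eta}\sigma,\qquad J_p=\log_2\frac1p+(r+1)\log_2\frac{128(r+1)^{3/2}\sqrt d\,n\Lambda}{\delta\sigma^2}.$$

**Lemma 5.2 (Model control)** *For vertices $v,v'$ of one cell, $\|\theta_v-\theta_{v'}\|\le\eta$ and $\|\theta_{v'}-\theta^*(v)\|\le\delta/2+\eta$.*

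**Lemma 5.3 (Few points near the boundary)** *If $J\ge J_p$, then with probability at least $1-p$, for every grid vertex $v$, the features indexed by $S_v=\{j:|\theta_v^T\hat x_j|\le\eta'\}$ span a space of dimension at most $r$.*

Lemma 5.3 takes the place of the assumption on boundary points in Theorem 3.1. The next lemma turns a mixture into a single labeling.

**Lemma 5.4 (Rounding)** *Consider a mixture of at most $r+1$ models with gap $0$. Let Δ be the set of points on which they do not all agree.*

*(i) A model of largest weight has gap at most $\frac r{r+1}|\Delta|\nu$.*

*(ii) If $|\Delta|\le r$, some labeling of Δ, with the common labels elsewhere, has gap at most $\frac r{r+1}\nu$.*

The lemmas are proved in the appendix. We can now state the main guarantee.

**Theorem 5.5 (Sharp practical fairness guarantee)** *Under Assumptions 1–3, Algorithm 1 almost surely stops within $(rJ+1)(T+1)\,t_{gossip}$ rounds, with the same output at all clients. It trains at most $J+2$ models if $r=1$, and at most $4r\,2^{(J+1)(r-1)}$ models if $r\ge2$. Moreover:*

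*(a) The output is a mixture of at most $r+1$ models, all within δ of $\theta^*(v_0)$, and its gap is exactly $0$.*

*If $J\ge J_p$, the following also hold with probability at least $1-p$.*

*(b) The single model $\theta_0$ satisfies $\operatorname{gap}(\theta_0)\le\frac r{r+1}m_r\nu$.*

*(c) If the data are in general position, the clients obtain one model $\hat\theta$ with*
$$\|\hat\theta-\theta^*(v_0)\|\le\delta\qquad\text{and}\qquad\operatorname{gap}(\hat\theta)\le\frac r{r+1}\,\nu.$$
*For $r=1$ this model is $\theta_0$. For $r\ge2$ it requires one further broadcast of at most $r$ data points.*

**Proof:** *Termination.* Each $\bar\theta_v$ is deterministic and each $\xi(v)$ has a density. Since $x_j\ne0$, almost surely no $\theta_v^Tx_j$ vanishes. On $\partial Q$ we have $\theta_{-v}=-\theta_v$, so these two models give opposite labels and $F(-v)=-F(v)$. The triangulation is symmetric, hence $F$ is odd on $\partial Q$.

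Unless a zero is found on $\partial Q$, Borsuk's theorem gives $\deg(F,Q)\ne0$. Unless a zero is found on a cut, additivity gives a half of nonzero degree. The clients can identify this half, because its boundary has been evaluated. After $rJ$ cuts, $C$ is a single cell. All its vertices have been evaluated, and it contains a zero.

*Cost.* There are at most $rJ+1$ parallel batches, each with $T+1$ calls to exact gossip. For $r=1$, the algorithm evaluates two endpoints and at most $J$ midpoints. For $r\ge2$, the boundary has at most $2r\,2^{(J+1)(r-1)}$ vertices. For each $\ell=1,\dots,J$, there are $r$ cuts made while the longest side has $2^\ell$ cells. Each has at most $2^{(\ell+1)(r-1)}$ vertices. The cuts thus contribute at most $2r\,2^{(J+1)(r-1)}$ more.

*Part (a).* The mixture has fairness vector $\sum_k\pi_kF(v_k)=0$, so its rates are equal within each block. The distance bound follows from Lemma 5.2 and $\eta\le\delta/2$.

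*Part (b).* Work on the event of Lemma 5.3, and let $S=S_{v_0}$. If $j\in\Delta$, some $\theta_k$ disagrees with $\theta_0$ on $j$. Hence
$$|\theta_0^T\hat x_j|\le\|\theta_0-\theta_k\|\le\eta.\tag{1}$$
Thus $\Delta\subset S$ and $|\Delta|\le m_r$. Lemma 5.4(i) gives (b).

*Part (c).* For $r=1$, general position means $m_1=1$, and (b) applies. For any $r$, general position implies that $|S|\le r$ and that the features in $S$ are linearly independent. Their owners broadcast them with their groups. Every client then computes the labels $s_j\in\{-1,1\}$, $j\in\Delta$, of Lemma 5.4(ii). Let $z$ be the solution of least norm of
$$z^T\hat x_j=s_j\eta-\theta_0^T\hat x_j\quad(j\in\Delta),\qquad z^T\hat x_j=0\quad(j\in S\setminus\Delta).$$
By (1), each right-hand side is at most $2\eta$ in absolute value. Therefore $\|z\|\le2\sqrt r\,\eta/\sigma=\eta'$.

Set $\hat\theta=\theta_0+z$. It gives the label $s_j$ to each $j\in\Delta$, and it leaves the scores on $S\setminus\Delta$ unchanged. Outside $S$ we have $|\theta_0^T\hat x_j|>\eta'$, so those labels are unchanged too. Lemma 5.4(ii) therefore bounds its gap. Finally, $J\ge J_p$ gives $\eta\le\eta'\le\delta/16$, so $\|\hat\theta-\theta^*(v_0)\|\le\delta/2+\eta+\eta'\le\delta$. ∎

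The same argument improves Theorem 3.1 on its own path, where β is fixed and Ω need not be even.

**Corollary 5.5.1 (Given bracket)** *Take the hypotheses of Theorem 3.1, with nonzero features and the bound $m$ holding on the closed interval. Run Algorithm 1 on that interval, training both endpoints. For all small enough δ, the clients almost surely obtain a common model with gap at most $m\nu$. The gap is at most $m\nu/2$ if the computed endpoints still form a bracket.*

**Proof:** Parametrize the interval by $[-1,1]$. The path is bounded and Lipschitz, as in Lemma 4.1, so Lemma 5.2 applies. We may assume $m<n$. The $(m+1)$-th smallest of the numbers $|\theta^*(\lambda,\beta)^T\hat x_j|$ is continuous and positive in λ. Take δ below its minimum. The models within δ of any one minimizer then agree outside a set of at most $m$ points.

If the computed endpoints form a bracket, one of them is a zero or the initial degree is $\pm1$. The algorithm returns a fair mixture with $|\Delta|\le m$, and Lemma 5.4(i) applies. Otherwise, at one endpoint, $0$ lies between the exact and the computed value of $\hat f$. These differ by at most $m\nu$, so the clients return the endpoint model of smaller gap. ∎

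**Theorem 5.6 (Optimal constant)** *Fix $r\ge1$ and $\gamma>0$. There are arbitrarily large Demographic Parity datasets in general position, with $r+1$ groups, on which every $\theta\ne0$ has gap at least $(\frac r{r+1}-\gamma)\nu$. With the logistic objective of Section 4.3 and $\beta=1$, these datasets satisfy $\min_u\|\theta^*(u)\|\ge c_0(r)>0$.*

For $\delta<c_0(r)$, the constant in part (c) is thus optimal even for centralized algorithms. The proof is in the appendix.

### 5.3 Cost of the algorithm

Fix $r\ge2$, $d$ and the constants of Section 4.2, and let $n$ be polynomial in $1/\delta$. Two clients can exchange their integers directly. With the smallest admissible $J$, part (a) then costs $O(\delta^{1-r}\log^2\frac1\delta)$ bits. This is optimal up to logarithmic factors.

**Theorem 5.7 (Optimal communication)** *Fix $r\ge2$. There is $c>0$ such that, for all small δ, there is a family of two-client Demographic Parity instances with $d=r+1$, $n=O(\delta^{-(r+1)})$, and $\mu,L,R,\Lambda,\Gamma$ depending only on $r$, with the following property.*

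*Suppose a randomized protocol outputs, with probability at least $2/3$, a mixture of models within δ of a common $\theta^*(u)$ whose gap is at most $c\,\delta^{(r+1)/2}$. Then it communicates at least $\delta^{1-r}/\operatorname{polylog}(1/\delta)$ bits in the worst case.*

In particular, the logarithmic cost of dichotomy is specific to a single constraint. The proof is in the appendix.

## 6 LIMITATIONS AND EXTENSIONS

### 6.1 Accuracy

As in [1], we prove fairness and closeness to a minimizer, and we do not bound the classification error. The selected $u$ may lie on $\partial Q$, where the loss has weight zero, and the selected classifier may be constant. Theorem 5.5 concerns empirical rates, and we report no experiments.

### 6.2 Cost of a single model

For $r=1$, parts (b) and (c) need $O(\log\frac{nd\Lambda}{\delta\sigma p})$ trained models. For fixed $r\ge2$, the number of rounds remains polylogarithmic. The total communication is polynomial in this ratio, however, and can exceed the size of the data. We claim optimal communication only for part (a).

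## 7 CONCLUSION

The symmetry of the SearchFair objective yields a fair root for any number of parity constraints, without a bracket. A decentralized dichotomy on the degree finds it in an explicit number of rounds. The resulting mixture is exactly fair, and for data in general position it can be rounded to one linear model with the optimal violation $\frac r{r+1}\nu$.

## REFERENCES

[1] I. Labiad. *Fully decentralized learning under fairness and heterogeneity constraints*. Internship report, École polytechnique and Inria, 2023.

[2] M. Lohaus, M. Perrot, U. von Luxburg. "Too relaxed to be fair". ICML, 2020.

[3] H. Bendekgey, E. Sudderth. "Scalable and stable surrogates for flexible classifiers with fairness constraints". NeurIPS, 2021.

[4] A. Agarwal et al. "A reductions approach to fair classification". ICML, 2018.

[5] A. Cotter, H. Jiang, K. Sridharan. "Two-player games for efficient non-convex constrained optimization". ALT, 2019.

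[6] X. Zeng, K. Jiang, G. Cheng, E. Dobriban. "Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing". arXiv:2402.02817.

[7] Q. Yin et al. "Distribution-free fair federated learning with small samples". arXiv:2402.16158.

[8] L. Zhang et al. "FedFACT: A provable framework for controllable group-fairness calibration in federated learning". arXiv:2506.03777.

[9] G. Xue, Y. Yu. "Federated fairness-aware classification under differential privacy". arXiv:2603.24392.

[10] C. Jo, J. Sohn, K. Lee. "Breaking fair binary classification with optimal flipping attacks". arXiv:2204.05472.

[11] R. B. Kearfott. "An efficient degree-computation method for a generalized method of bisection". *Numerische Mathematik* 32, 1979.

[12] X. Chen, X. Deng. "Matching algorithmic bounds for finding a Brouwer fixed point". *Journal of the ACM* 55, 2008.

[13] B. Doerr. "Linear discrepancy of totally unimodular matrices". *Combinatorica* 24, 2004.

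[14] M. Hirsch, C. Papadimitriou, S. Vavasis. "Exponential lower bounds for finding Brouwer fixed points". *Journal of Complexity* 5, 1989.

[15] M. Göös, A. Rubinstein. "Near-optimal communication lower bounds for approximate Nash equilibria". FOCS, 2018. arXiv:1805.06387.

[16] A. Ganor, Karthik C. S., D. Pálvölgyi. "On communication complexity of fixed point computation". arXiv:1909.10958.

[17] K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

[18] S. Boyd et al. "Randomized gossip algorithms". *IEEE Transactions on Information Theory* 52, 2006.

[19] P. Orlik, H. Terao. *Arrangements of Hyperplanes*. Springer, 1992.

[20] D. J. Newman, H. S. Shapiro. "Jackson's theorem in higher dimensions". In *On Approximation Theory*, 1964.

[21] E. Gautier, Y. Kitamura. "Nonparametric estimation in random coefficients binary choice models". *Econometrica* 81, 2013.

## APPENDIX

### Proof of lemmas

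**Proof of Lemma 4.1** We have $\sum_j|u^Tw_j|\le2r\|u\|_\infty$ and $\nabla\Omega(0)=0$. Strong convexity gives $\|\theta^*(u)\|\le\|\nabla G_u(0)\|/\mu$, so we may take any positive
$$R\ge\big(\|\nabla l(0)\|+2rb\,|\phi'(0)|\big)/\mu.$$
Likewise, $\mu\|\theta^*(u)-\theta^*(u')\|\le\|(\nabla G_u-\nabla G_{u'})(\theta^*(u'))\|$. Since $|s_+-t_+|+|s_--t_-|=|s-t|$, we may take any positive
$$\Lambda\ge\frac1\mu\Big(\max_{\|\theta\|\le R}\|\nabla l(\theta)\|+2rb\max_{|t|\le Rb}|\phi'(t)|\Big).$$
Finally, $\tilde f_{-u}(-\theta)=\tilde f_u(\theta)$ and Ω is even. On $\partial Q$ the loss has weight zero, so $G_{-u}(-\theta)=G_u(\theta)$. Uniqueness of the minimizer gives the symmetry. ∎

**Proof of Lemma 5.2** Rounding changes the average gradient by at most $q\sqrt d/2=\mu\eta/16$. An exact gradient step contracts distances by the factor $1-1/\kappa$. The distance $e_t$ to the minimizer therefore satisfies
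$$e_{t+1}\le(1-1/\kappa)e_t+\eta/(16\kappa),\qquad e_0\le R.$$
By induction $e_t\le R$. The iterates thus stay in the ball of radius $2R$, and all gossiped integers are bounded by $U$. Also $e_T\le Re^{-T/\kappa}+\eta/16\le\eta/8$. By Lemma 4.1, this bound holds at the mirrored boundary vertices too.

The side of a cell is $h=2^{1-J}=\eta/(2\Lambda)$. Using $\delta\le\Lambda$, we obtain
$$\|\theta_v-\theta_{v'}\|\le\frac\eta4+\Lambda h+\frac{\delta h}2\le\eta,\qquad\|\theta_{v'}-\theta^*(v)\|\le\frac\eta8+\frac\delta2+\Lambda h\le\frac\delta2+\eta.\qquad∎$$

**Proof of Lemma 5.3** The vector $\bar\theta_v$ is defined and deterministic at every grid vertex, whether or not the algorithm visits it. Fix $v$ and $r+1$ linearly independent features. Before conditioning, $\xi(v)$ is Gaussian with covariance
$$\tau^2\big((1-\|v\|_\infty)^2+\|v\|^2\big)I_d\succeq\tfrac12\tau^2I_d.$$
The $r+1$ scores $\theta_v^T\hat x_j$ thus have covariance at least $\frac12\tau^2\sigma^2I$, and joint density at most $(\tau\sigma)^{-(r+1)}$. They all lie in $[-\eta',\eta']$ with probability at most $(2\eta'/(\tau\sigma))^{r+1}$. Conditioning at most doubles probabilities. A union bound over vertices and tuples gives failure probability at most
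$$2\cdot2^{(J+1)r}\Big(\frac{2n\eta'}{\tau\sigma}\Big)^{r+1}=2^{-J}\Big(\frac{128\sqrt r\,(r+1)\sqrt d\,n\Lambda}{\delta\sigma^2}\Big)^{r+1}\le p.\qquad∎$$

**Proof of Lemma 5.4** (i) Fix two groups of a block, and let $a_k$ be their rate difference under model $k$. Then $\sum_k\pi_ka_k=0$ and $|a_0-a_k|\le|\Delta|\nu$. Hence $|a_0|=|\sum_k\pi_k(a_0-a_k)|\le(1-\pi_0)|\Delta|\nu$, and $\pi_0\ge1/(r+1)$.

(ii) Let $c_g$ be the expected number of accepted points in group $g$. The labelings of $\Delta\cap g$ realize every integer of an interval that has integer endpoints and contains $c_g$. Since the groups are disjoint, each $c_g$ can be rounded up or down independently.

Put $t_g=(c_g-\lfloor c_g\rfloor)/N_g\in[0,\nu)$. At most $r$ of these numbers are nonzero, so they cut $[0,\nu]$ into at most $r+1$ intervals. Let $[s,s']$ be a longest one. Round $c_g$ down if $t_g\le s$, and up if $t_g\ge s'$. Every rate changes by an amount in $[-s,\nu-s']$, an interval of length at most $\frac r{r+1}\nu$. The rates within a block were equal before rounding, so the claim follows. ∎

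### Proof of Theorem 5.6

In both lower bounds, groups and coordinates are numbered $0,\dots,r$, and group $0$ is the reference. All labels are $+1$, φ is logistic and $\beta=1$. Constants depend only on $r$, and ω denotes the uniform probability on $\mathbb S^r$.

**Lemma A.1 (The family avoids zero)** *Suppose that the features are bounded by a constant, and that the matrix of group means $\bar x_g$ has least singular value at least a positive constant. Then $\|\theta^*(u)\|\ge c_0>0$ on $Q$.*

**Proof:** Let $t=1-\|u\|_\infty$. We have $\nabla G_u(0)=-\frac12\sum_g\alpha_g\bar x_g$, where $\alpha_g=tN_g/n-u_g$ for $g\ge1$ and $\sum_g\alpha_g=t$. Taking $g$ with $|u_g|=1-t$ shows that $\|\alpha\|_1\ge\max(t,1-2t)\ge1/3$. We conclude with $\|\theta^*(u)\|\ge\|\nabla G_u(0)\|/L$. ∎

For $\|a\|\le1$, the distribution $(1+a^Tx)\,d\omega$ has mean $a/(r+1)$. A unit vector θ accepts a fraction $\frac12+\chi a^T\theta$ of it, where $\chi=\int(e_0^Tx)_+\,d\omega>0$.

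Fix a large even integer $M$ and let $c=1/(M(r+1))$. Set $a_0=ce_0/\chi$, and $a_g=c(e_0+e_g)/\chi$ for $g\ge1$. Let group $g$ consist of the first $N_g=N+gM$ terms of an independent sample from $(1+a_g^Tx)\,d\omega$, so that $\nu=1/N$.

Almost surely, the data are in general position, the means converge, and the rates converge uniformly in θ. The last fact is the Glivenko–Cantelli theorem for halfspaces. Fix such a sample. The $a_g$ are linearly independent, so Lemma A.1 applies for large $N$.

Suppose that, for infinitely many $N$, some unit vector has gap at most $(\frac r{r+1}-\gamma)/N$. By uniform convergence, its coordinates $1,\dots,r$ tend to $0$. Along a subsequence we therefore have $P_0\to\frac12\pm c$. Since $N_gP_g$ and $NP_0$ are integers and $M$ is even,
$$N_g(P_g-P_0)\equiv-gMP_0\longrightarrow\mp\frac g{r+1}\pmod1.$$
The numbers $N(P_g-P_0)$, for $g=0,\dots,r$, are bounded, and $N_g/N\to1$. Along a further subsequence they converge to $r+1$ distinct multiples of $1/(r+1)$. These limits span an interval of length at least $r/(r+1)$, a contradiction. ∎

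### Proof of Theorem 5.7

We use the following consequence of [15, Lemmas 3 and 4], the second of which is due to Göös and Pitassi.

> For each $V$ there is a public bounded-degree digraph with at most $V$ vertices, for which the following problem has randomized communication complexity $V/\operatorname{polylog}V$. Alice and Bob each hold one symbol per edge, from a fixed finite alphabet. A fixed Boolean function of the two symbols decides whether the edge is present. They must find a vertex whose pair (in-degree, out-degree) differs from $(0,1)$ if it is vertex $1$, and from $(1,1)$ otherwise.

In particular, a vertex $v$ with $\operatorname{out}(v)-\operatorname{in}(v)\ne\mathbb I_{v=1}$ is a solution. We also need a topological fact.

**Lemma A.2** *Let $Y$ be a finite bipartite graph and $r\ge2$. Let $X_Y$ be the space of assignments of a point $z_\alpha\in\mathbb R^r$ to each vertex α, with distinct points at adjacent vertices. The degrees of the differences $z_\alpha-z_{\alpha'}$ along the edges give an isomorphism $\pi_{r-1}(X_Y)\to\mathbb Z^{E(Y)}$.*

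**Proof:** The space $X_Y$ is the complement of one subspace of codimension $r$ per edge, and so it is connected. Any two of these subspaces meet in codimension $2r\ge r+2$. Alexander duality gives $H_{r-1}(X_Y)=\mathbb Z^{E(Y)}$, with a basis of small linking spheres. The degrees are the coordinates in this basis.

For $r\ge3$, general position makes $X_Y$ $(r-2)$-connected, and the Hurewicz theorem applies. For $r=2$, the subspaces are complex hyperplanes. No three contain a common subspace of complex codimension two, because $Y$ has no triangle. A generic plane section therefore consists of lines in general position. By the theorems of Zariski and Hattori [19, Chapter 5], the complement of these lines has the same fundamental group as $X_Y$, and this group is abelian. It thus equals $H_1$. ∎

**Step 1: a flow on a grid.** Take $V=M_0^{r-1}$. Place the vertices in distinct cells of $[M_0]^{r-1}$, in the bottom layer of an $r$-dimensional grid, with vertex $1$ at a corner. The edges split into $O(1)$ partial permutations, which we complete to permutations.

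Each permutation is a product of $2r-3$ permutations that each act along a single axis. To see this, consider the $M_0$-regular bipartite multigraph joining source lines to target lines of the first axis. Color its edges with $M_0$ colors, by König's theorem. Move each element along its line to the position given by its color, permute the slices recursively, and finish along the target lines.

We route each factor in $M_0$ new layers. The path at position $i$ of the relevant axis rises $i$ layers, moves along the axis, and rises to the last of these layers. After all factors, the paths descend to the bottom. Every edge now has a route in a grid of side $M=\Theta(M_0)$, and each facet is crossed $O(1)$ times.

Send one unit of flow along the route of each present edge. Inject one more unit through the bottom facet of the corner cell. A cell with nonzero net outflow, called *unbalanced*, contains a solution.

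The flow through an inner facet is $\Psi(\alpha,\alpha')$, where Ψ is a public integer matrix, Alice knows α and Bob knows $\alpha'$. The number of possible matrices and their sizes are bounded by constants.

**Step 2: two vector fields.** Alice builds a field $A$ and Bob a field $B$, both with values in $\mathbb R^r$. Fix a nonzero $e\in\mathbb R^r$, and orient the facets by their positive coordinate normals.

For an inner facet with matrix Ψ, apply Lemma A.2 to the complete bipartite graph on the rows and columns of Ψ. This gives maps $z_\alpha,z_{\alpha'}$ on the facet, equal to $e$ and $0$ respectively on its boundary, such that $z_\alpha-z_{\alpha'}$ never vanishes and has degree $\Psi(\alpha,\alpha')$. Each player uses the map of their own symbol. On outer facets take $B=0$ and $A=e$. The exception is the entry facet, where $A$ is a fixed nonvanishing map of degree one, equal to $e$ on the boundary of the facet.

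A player's *view* of a cell is the list of their symbols on its facets. Let $Y$ join two possible views, one of each player, when together they make the cell balanced. The boundary maps of all the views define a map from the boundary of the cell to $X_Y$. Each of its degrees is a net outflow, hence zero. By Lemma A.2 this map extends over the cell. Each player uses the coordinate of this public extension that corresponds to their view.

All these maps can be chosen Lipschitz, because the spaces $X_Y$ are open. There are $O(1)$ types of cells. After rescaling the grid to $[-1,1]^r$, the fields are therefore bounded and $O(M)$-Lipschitz. Moreover, $\|A-B\|_\infty$ is bounded below on all facets and on all balanced cells.

Extend the fields to $[-2,2]^r$, with $B=0$ on the added collar. Across the first half of the collar, dilate the entry facet from its corner until it fills the bottom face. This homotopy of $A$ is $O(M)$-Lipschitz and ends at a fixed map of degree $\pm1$. Across the second half, use a fixed nonvanishing Lipschitz homotopy to an invertible linear map, which exists by Hopf's theorem.

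Identify $[-2,2]^r$ with a hemisphere by a fixed bi-Lipschitz map that is odd on the boundary, and extend both fields oddly. We obtain bounded, odd, $O(M)$-Lipschitz maps $A,B:\mathbb S^r\to\mathbb R^r$ such that
$$\|A-B\|_\infty\ge c_1>0\quad\text{outside the interiors of the unbalanced cells and their antipodes.}\tag{2}$$

**Step 3: the datasets.** We use three known results.

- A 1-Lipschitz function on $\mathbb S^r$ is uniformly within $O(1/\ell)$ of a polynomial of degree at most $\ell$ [20].
- The transform $\mathcal H\psi(\theta)=\int_{\theta^Tx\ge0}\psi\,d\omega$ multiplies the spherical harmonics of odd degree $\ell$ by a scalar of modulus $\Theta(\ell^{-(r+1)/2})$ [21, §4.1].
- By the Vapnik–Chervonenkis theorem, every distribution has a sample of size $O(\epsilon^{-2})$ that approximates the masses of all halfspaces within $\epsilon$.

Taking odd parts in the first result, Alice approximates each coordinate $A_k$ within $c_1/8$ by an odd polynomial $\tilde A_k$ of degree $O(M)$. By the second, $\tilde A_k=\mathcal H\psi_k$ for an odd function $\psi_k$ with $\|\psi_k\|_{L^1}\le\|\psi_k\|_{L^2}\le Z$. Here $Z=\Theta(M^{(r+1)/2})$ is public. The function
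$$1+\big(\psi_k+|\psi_k|-\|\psi_k\|_{L^1}\big)/Z$$
is a probability density. Its acceptance rate is $\frac12+\tilde A_k/Z$, because an even function of mean zero integrates to zero on every hemisphere.

Alice uses this density for group $k$, and ω for group $0$. She replaces each of these distributions by $s=O(Z^2)$ points, with error at most $c_1/(16Z)$. Bob does the same with $-B$.

Alice also adds to each group $g$ exactly $s$ copies of $C'e_g$, and $s$ copies of each $e_i$ with $i\ne g$. These points have the same directions in all groups, so they cancel in $\hat f$. They make $(r+3)\bar x_g=C'e_g+O(1)$, so Lemma A.1 applies when $C'$ is a large constant.

Every group has $(r+3)s$ points, hence $n=O(M^{r+1})$. Adding the two polynomial errors and the four sampling errors gives, for all $\theta\ne0$,
$$\big\|(r+3)Z\,\hat f(\theta)-(A-B)(\theta/\|\theta\|)\big\|_\infty\le c_1/2.\tag{3}$$

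**Step 4: decoding.** Consider a successful output of the protocol. By Lemma A.1, for small δ its models are nonzero and their directions are within $O(\delta)$ of one another. Let $z$ be one of these directions. Averaging (3) over the mixture gives
$$\|(A-B)(z)\|_\infty\le c_1/2+O(M\delta)+(r+3)Z\,c\,\delta^{(r+1)/2}.$$
Take $M_0=\lfloor c_2/\delta\rfloor$, with $c_2$ and $c$ small constants. The right-hand side is then less than $c_1$. By (2), $z$ or $-z$ lies inside an unbalanced cell, which names a solution.

The datasets were built without communication, and announcing the solution costs $O(\log\frac1\delta)$ bits. The protocol therefore uses at least $M_0^{r-1}/\operatorname{polylog}M_0=\delta^{1-r}/\operatorname{polylog}(1/\delta)$ bits. ∎
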